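# Bayesian Optimization Needs Nearly All the Smoothness of Its RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization with a Matérn kernel of smoothness $\nu$ in dimension $d$ converges on every objective in the kernel's reproducing kernel Hilbert space, which requires $\nu+d/2$ derivatives. Expected improvement also converges on almost every sample path of the prior, although these have at most $\nu$ derivatives. We ask where in this gap a guarantee for *every* objective begins, and find that nearly all of the extra $d/2$ derivatives are needed. When $\nu+d/2$ is an integer and $d\ge5$, we construct, for every $s<\nu+d/2-1$, an objective of Hölder smoothness $s$ on which expected improvement never approaches the optimum. The same holds for upper confidence bounds with any subpolynomial exploration schedule. The failure can occur from a single starting point. For $\nu>2$ and at the cost of one more derivative, it also occurs on a convex domain, from a suitable initial design.

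## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive black-box function by fitting a Gaussian process (GP) to past evaluations. The next evaluation maximizes an acquisition function of the posterior mean and standard deviation, most often expected improvement (EI) [8] or an upper confidence bound (UCB). Its most basic guarantee is consistency, meaning that the best value found tends to the maximum.

For a Matérn kernel and exact evaluations, Vazquez and Bect [15] proved two such guarantees for EI. One covers every function in the reproducing kernel Hilbert space (RKHS), which is the Sobolev space $H^{\nu+d/2}$. The other covers almost every sample path, and says nothing about any given objective. They left open whether consistency extends to all continuous functions. The gap between the two guarantees grows with the dimension. For the common choice $\nu=5/2$ and $d=20$, the first asks for $12.5$ derivatives, while the prior does not expect even three.

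Our goal is to determine how much smoothness consistency requires. One might hope that any objective smoother than the sample paths is safe, since the posterior should then overstate its uncertainty. We show that this is false. For integer or half-integer $\nu$ and $d\geq7$, the critical Hölder exponent lies between $\nu+d/2-3/2$ and $\nu+d/2$. The lower bound improves to $\nu+d/2-1$ when this is an integer. In the example above, EI fails on a ten times continuously differentiable objective over a convex body.

The cause is extrapolation. Suppose the evaluations lie in a ball and $m=\nu+d/2$ is an integer. Outside the ball, the posterior mean solves an elliptic equation whose boundary data include the normal derivative of order $m-1$. We take an objective that is maximal on the boundary sphere, among points of the ball, and has slightly fewer than $m-1$ derivatives there. As the algorithm refines its design near the sphere, its predictions there become very accurate, while its predictions outside diverge to $-\infty$ polynomially fast. The main work is to show that the algorithm's own choices keep the design regular enough for this to continue forever.

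Section 2 discusses earlier work, Section 3 states the main results, and Section 4 presents the ingredients of the construction. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Related Works

### 2.1 Literature on BO Convergence

**Consistency.** Locatelli [11] proves that EI with a Brownian prior on an interval is consistent for all continuous objectives. Vazquez and Bect [15] treat RKHS objectives and sample paths, and [2] extends the sample path result. Chen and Lam [5] give axiomatic conditions that cover both EI and UCB, and verify them for GP means on the RKHS. The gap of $d/2$ derivatives and the question of convergence beyond it are also noted in [13]. The rates of Bull [4], and the optimal rate for EI recently obtained by Vazquez and Petit (see the account in [16]), assume an RKHS objective.

**Negative results.** Yarotsky [19] shows that EI with a Gaussian kernel can fail on a smooth function. There the posterior variance collapses in unexplored regions, which cannot happen with a Matérn kernel. Bull [4] shows failure when the prior variance is estimated by maximum likelihood. Liu [10] gives an RKHS objective on which EI has linear cumulative regret but still finds the maximum. In our examples the kernel is fixed and the variance in the unexplored region stays bounded away from zero.

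### 2.2 Literature on Misspecified Kernel Methods

**Interpolation outside the RKHS.** Error bounds for rough targets are available when the design fills the domain quasi-uniformly [12, 18]. They do not apply to a design that may leave part of the domain empty. Bogunovic and Krause [3] handle misspecification with modified bandit algorithms, whereas we study the standard ones.

**Techniques.** We use sampling inequalities of the kind in [12], and the idea from [17] that nearly maximizing the posterior variance produces separated points. Our localization estimate adapts the duality and weighted norm arguments of finite element theory [6]. The extension formula in Proposition 4.5 is of the type in [14]. Links between improvement criteria and confidence bounds go back at least to [7].

## 3 Theory of the Smoothness Threshold

We maximize a continuous function $f$ over a compact set $\mathcal X\subset\mathbb R^d$ using exact evaluations. The prior is centered, with Matérn covariance
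$$K(z)=\frac{\kappa^{2\nu}}{\Gamma(\nu)}\int_0^\infty y^{\nu-1}e^{-\kappa^2y-|z|^2/(4y)}\,dy,\qquad \nu,\kappa>0 .$$
Its RKHS is $H^\tau(\mathbb R^d)$, where $\tau=\nu+d/2$. After $n$ evaluations, let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation, and let $M_n=\max_{i\le n}f(x_i)$. Put $\mathrm{EI}(y,q)=\mathbb E(y+q\xi)_+$ with $\xi$ standard normal. Starting from a finite initial design, the two standard rules are
$$x_{n+1}\in\arg\max_{\mathcal X}\mathrm{EI}(\mu_n-M_n,\alpha_n\sigma_n),\qquad x_{n+1}\in\arg\max_{\mathcal X}(\mu_n+\beta_n\sigma_n).$$
Ties are broken arbitrarily, and ordinary EI has $\alpha_n=1$.

We call a nondecreasing function *subpolynomial* if it is $o(y^c)$ as $y\to\infty$ for every $c>0$. A sequence $\alpha_n$ or $\beta_n$, possibly data-dependent, is *moderate* if it stays in $[b_0,\Lambda_0(n)]$ for a fixed $b_0>0$ and a fixed subpolynomial $\Lambda_0$. A run is *consistent* if $M_n\to\max_{\mathcal X}f$. We write $f\in C^s$ if $f$ extends to a compactly supported function in the Hölder space $C^s(\mathbb R^d)$.

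### 3.1 Consistency on the RKHS and Moderate Exploration

We first record the known positive result. Its argument is that of [15] and [5].

**Proposition 3.1 (Consistency on the RKHS).** *If $f\in H^\tau$, then EI with moderate $\alpha_n$ and UCB with $\beta_n\to\infty$ are consistent from every initial design.*

Our negative results rest on two properties of the rule.

**Assumption 3.2 (Moderate exploration).** *There are $\varepsilon\in(0,1]$ and a subpolynomial $\Lambda$ such that, whenever some $z\in\mathcal X$ has $q:=\sigma_n(z)>0$ and $|\mu_n(z)-M_n|\le\varepsilon q$, the following hold:*

1. *$x_{n+1}$ maximizes $\mu_n+\beta\sigma_n$ over $\mathcal X$ for some $\beta\in[0,\Lambda(n/q)]$.*
2. *Either $\sigma_n(x_{n+1})\ge q/2$ or $\mu_n(x_{n+1})-M_n\ge\varepsilon q$.*

Here $z$ is a candidate whose prediction is close to the best value so far. Part 1 limits the weight on uncertainty when such a candidate exists. Part 2 says that the chosen point is comparably uncertain or has a better prediction.

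**Proposition 3.3 (Moderate exploration of EI and UCB).** *EI and UCB with moderate sequences satisfy Assumption 3.2.*

### 3.2 Inconsistency on Smooth Objectives

**Assumption 3.4 (Dimension of the trap).** *The integer $k$ satisfies $5\le k\le d$, and $m=\nu+k/2$ is an integer.*

Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^d$, and let $S$ be its closed unit ball. A finite set $D\subset S$ is an *$(h,\varrho)$-net* if every point of $S$ is within $h$ of $D$ and distinct points of $D$ are at least $\varrho h$ apart.

**Theorem 3.5 (Inconsistency on two components).** *Suppose Assumptions 3.2 and 3.4 hold. Let $\mathcal X=S\cup B$, where $B\subset\mathbb R^d\setminus S$ is nonempty and compact. For every $s<m-1$ and $\varrho\in(0,1]$, there are $f\in C^s$ and $h_0>0$ with the following property. If the initial design is an $(h,\varrho)$-net with $h\le h_0$, then every iterate lies in $S$, and $\max_{\mathcal X}f-M_n\ge1$ for all $n$.*

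The theorem holds at every length scale. With $k=d-1$ it covers $S\times\{0,1\}$, a search space with one binary variable. With $k=d$ it covers two disjoint balls. In that case a suitable number of independent uniform initial points forms such a net with positive probability, so random initialization does not give almost sure consistency.

The algorithm can also be made to build the net itself. This gives a counterexample in the single-start setting of [15].

**Theorem 3.6 (Inconsistency from a single starting point).** *Suppose $d\ge5$ and $\tau$ is an integer, and consider EI or UCB with a moderate sequence. For every $s<\tau-1$, there are $R$ and $f\in C^s$ with the following property. On $\mathcal X=S\cup[R,R+1]^d$, where $S$ is the unit ball of $\mathbb R^d$, the run started at $(R+1,\ldots,R+1)$ has $\max_{\mathcal X}f-M_n\ge1$ for all $n$.*

The domain need not be disconnected.

**Theorem 3.7 (Inconsistency on a convex body).** *Suppose Assumptions 3.2 and 3.4 hold, $\nu>2$, $k<d$, and $\kappa\le\kappa_0(\nu,d)$. There are a compact convex set $\mathcal X\supset S$ with nonempty interior and a point $p\in\mathcal X\setminus S$ with the following property. For every $s<m-1$ and $\varrho\in(0,1]$, there are $f\in C^s$ and $h_0>0$ such that, if the initial design consists of $p$ and an $(h,\varrho)$-net with $h\le h_0$, then every later iterate lies in $S$, and $\max_{\mathcal X}f-M_n\ge1$ for all $n$.*

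When $d=k+1$, the domain can be taken to be a cone, and the algorithm never leaves its base. The condition on $\kappa$ only says that $S$ is small relative to the length scale, which can be arranged for any kernel by rescaling the domain.

### 3.3 The Critical Exponent

Fix ordinary EI, or UCB with a moderate sequence $\beta_n\to\infty$. Let $s^*$ be the infimum of those $s$ for which every run is consistent, over all compact domains, all initial designs and all $f\in C^s$. Define $s^*_{\rm cvx}$ in the same way using only convex bodies.

**Corollary 3.8 (Smoothness threshold).** *Suppose $2\nu$ is an integer and $d\ge7$. Then*
$$\nu+\tfrac d2-\tfrac32\le s^*\le\nu+\tfrac d2,$$
*and $s^*\ge\nu+d/2-1$ if this number is an integer. If $\nu>2$, then also $\nu+d/2-2\le s^*_{\rm cvx}\le\nu+d/2$.*

In particular, no dimension-free number of derivatives guarantees consistency.

## 4 The Ingredients of the Trap

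Throughout this section Assumptions 3.2 and 3.4 hold. On $\mathbb R^k$, the RKHS is $\mathcal H=H^m(\mathbb R^k)$, with inner product $\langle w,w'\rangle=\int(Aw)w'$, where $A$ is a positive multiple of $(\kappa^2-\Delta)^m$. We write $\|\cdot\|$ for its norm and $\|\cdot\|_j$ for the norm of $H^j(\mathbb R^k)$.

Let $\Omega=\mathbb R^k\setminus S$ and $r(x)=1-|x|^2$. On $S$, all our objectives are positive multiples of
$$F=-2r^{m-2}+\varsigma(-1)^{m-1}r^{m-1-\gamma},\qquad \varsigma\in\{-1,1\},\quad 0<\gamma\le\tfrac14. \tag{1}$$
Note that $-3r^{m-2}\le F\le0$. Replacing $r$ by $r_+$ in the last term and cutting off smoothly shows that $F\in C^{m-1-\gamma}$.

For a finite design $D$, let $K_D$ be the posterior covariance, $\sigma_D$ the posterior standard deviation, and $v_x=K_D(\cdot,x)$. For $D\subset S$, let $\mu_D$ be the posterior mean given $F|_D$. Constants $c,C$ may depend on the kernel, $k$, $\varepsilon$ and the parameter $c_0$ below, but **not on $\gamma$, $h_0$ or $D$**. How small $h_0$ must be may depend on $\gamma$.

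### 4.1 Admissible Designs

**Proposition 4.1 (Bounds on the posterior standard deviation).** *For finite $D\subset\mathbb R^k$ and $x\in\mathbb R^k$,*
$$c\min\{\operatorname{dist}(x,D),2\}^\nu\le\sigma_D(x)\le C\operatorname{dist}(x,D)^{1/2}.$$
*If every point of $S$ is within $h$ of $D$, then $\sigma_D(x)\le Ch^{\nu-1/2}\operatorname{dist}(x,D)^{1/2}$ on $S$.*

The algorithm need only refine its design where $F$ is nearly maximal. We therefore define the resolution $t=t(D)>0$ by
$$t^\nu=\max\{\sigma_D(z):z\in S,\ r(z)^{m-2}\le\varepsilon\sigma_D(z)/6\}, \tag{2}$$
and set
$$L=t^{-\gamma},\qquad Z=\{x\in S:r(x)^{m-2}\le t^\nu\}.$$
Adding points to $D$ cannot increase $t$. We call $D\subset S$ *admissible*, with parameters $c_0,h_0$, if:

- **(D1)** every point of $S$ is within $h_0$ of $D$;
- **(D2)** distinct points of $D\cap\{r\le4t\}$ are at least $c_0t$ apart;
- **(D3)** distinct points of $D$ are at least $t^{2\nu+2}$ apart.

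By Proposition 4.1, (D1) implies $t\le Ch_0$.

### 4.2 A Posterior Mean That Is Accurate Inside and Divergent Outside

**Proposition 4.2 (Positive exterior solution).** *There is a radial $U\in\mathcal H$ with $U=(-r)^{m-1}$ on $S$, and with $AU=0$ and $U>0$ in $\Omega$. The function $u=U\mathbf 1_\Omega$ lies in $H^{m-1}(\mathbb R^k)$. Both $u/K$ and $-u'/K$ have positive limits at infinity, where $u'$ is the radial derivative.*

**Proposition 4.3 (Accuracy on the ball).** *If $D$ is admissible and $h_0$ is small, then for $x\in Z$,*
$$\sigma_D(x)\le Ct^\nu,\qquad\|v_x\|_{m-1}\le Ct\,\sigma_D(x),\qquad|F(x)-\mu_D(x)|\le Ct^{\nu+1/4}.$$
*For all $x\in S$, $\ |F(x)-\mu_D(x)|\le Ct^{-3/4}\sigma_D(x)+Ct^{\nu+1/4}$.*

Thus the prediction error on $Z$ is negligible compared with $t^\nu$, the largest uncertainty there up to a constant. The usual RKHS bound gives only the last estimate, which is too weak for this purpose.

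**Proposition 4.4 (Divergence off the ball).** *If $D$ is admissible and $h_0$ is small, then $\|\mu_D-\varsigma Lu\|_{m-1}\le C\gamma L$.*

The factor $\gamma$ is essential. An irregular design causes an error of the same order $L$ as the main term, and a small $\gamma$ lets the main term dominate. The next result transfers this estimate to $\mathbb R^d$.

**Proposition 4.5 (Extension to the ambient space).** *There is a linear map $E$ that extends bounded continuous functions $w\in L^2(\mathbb R^k)$ continuously to $\mathbb R^d$, and sends the restriction of $K(\cdot-x)$ to $K(\cdot-x)$ for every $x\in\mathbb R^k$. It has the following properties.*

1. *$Eu>0$ off $S$. If $m\ge4$, then $Eu(x,y)\le C|y|^3$ for $x\in S$ and $y\in\mathbb R^{d-k}$.*
2. *If $Aw=0$ in $\Omega$, then $\sup_B|Ew|\le C_B\|w\|_0$ for every compact $B$ disjoint from $S$. Moreover, $|w(z)|+|\nabla w(z)|\le CK(z)\|w\|_0$ for $z\in\mathbb R^k$ with $|z|\ge3$.*
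3. *If $\nu>2$, then $\sup|Ew|+\operatorname{Lip}(Ew)\le C\|w\|_{m-1}$.*

### 4.3 An Acquisition Step That Preserves Admissibility

Suppose $f=aF$ on $S$, with $0<a\le1$. Suppose also that the $n$ evaluated points consist of $D\subset S$ and at most one point $p\notin S$, with $f(p)\le0$. We require that, for all $x\in S$,
$$|\mu_n(x)-a\mu_D(x)|\le C_1L\|v_x\|_0,\qquad 0\le\sigma_D(x)^2-\sigma_n(x)^2\le C_1\|v_x\|_0^2. \tag{3}$$
This is trivial if there is no point $p$.

**Proposition 4.6 (Preservation of admissibility).** *For each $\varrho$ there is $c_0>0$ such that the following holds for all $\gamma$ and $C_1$ and all sufficiently small $h_0$, uniformly in $a$. Every $(h,\varrho)$-net with $h\le h_0$ is admissible. Moreover, if $D$ is admissible and (3) holds, then:*

1. *$x_{n+1}$ is a new point. It maximizes $\mu_n+\beta\sigma_n$ for some $\beta\in[0,\Lambda(t^{-N})]$, where $N=k(2\nu+2)+\nu+1$, and this maximum is at least $-1$.*
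2. *If $x_{n+1}\in S$, then $D\cup\{x_{n+1}\}$ is admissible.*

Since $\Lambda(t^{-N})$ grows more slowly than every power of $L$, the divergence in Proposition 4.4 outruns exploration. This closes the induction behind each theorem.

## 5 Conclusion and Future Works

The $d/2$ derivatives that separate the RKHS from the sample paths are, up to a constant, necessary for a consistency guarantee that holds for every objective. The obstruction lies in the posterior mean, and no subpolynomial inflation of the posterior variance removes it.

We have located the threshold only to within one to two derivatives, and the proof needs $2\nu$ to be an integer. Our domains do not include the cube, where the threshold could be lower, and the convex example uses a fine initial design. The results also do not cover noisy evaluations, re-estimated length scales or Thompson sampling.

# Appendices

We use the following standard facts. If $g$ lies in the RKHS, the posterior mean $P_Dg$ given $g|_D$ is the orthogonal projection of $g$ onto the span of $\{K(\cdot-x):x\in D\}$. It is orthogonal to every function vanishing on $D$. Moreover,
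$$g(x)-P_Dg(x)=\langle g,v_x\rangle,\qquad\|v_x\|=\sigma_D(x)=\max\{w(x):\|w\|\le1,\ w|_D=0\}.$$

### A.1 Proof of Proposition 3.1

We have $|\mu_n|,|M_n|\le\|f\|$ and $|f-\mu_n|\le\|f\|\sigma_n$. By compactness, the distance from $x_{n+1}$ to the earlier points tends to zero, so $\sigma_n(x_{n+1})\to0$. Suppose $y\in\mathcal X$ lies outside the closure of the iterates. A bump function at $y$ gives $\sigma_n(y)\ge c>0$.

For UCB, this contradicts $\sigma_n(y)\le\sigma_n(x_{n+1})+2\|f\|/\beta_n$. For EI, divide the acquisition by $\alpha_n$. At $y$ it is at least $\mathrm{EI}(-2\|f\|/b_0,c)>0$. At $x_{n+1}$ it is at most $(M_{n+1}-M_n)/b_0+(1+\|f\|/b_0)\sigma_n(x_{n+1})\to0$, again a contradiction. So the iterates are dense. ∎

### A.2 Proof of Proposition 3.3

Take $\varepsilon=\min\{b_0,1\}/20$ and write $x=x_{n+1}$. For UCB, part 1 is immediate because $q\le1$. If part 2 failed, then
$$\mu_n(x)-M_n+\beta_n\sigma_n(x)<(\varepsilon+\beta_n/2)q<(\beta_n-\varepsilon)q,$$
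so $z$ would be preferred to $x$.

For EI, let $\phi,\Phi$ be the standard normal density and distribution function. The function $\mathrm{EI}$ is nondecreasing in both arguments, and $|\mathrm{EI}(y,q)-\phi(0)q|\le|y|$. So the acquisition at $z$ exceeds $\alpha_nq/3$. If part 2 failed, the acquisition at $x$ would be at most $\alpha_nq/4$. This proves part 2.

The acquisition vanishes at evaluated points, so $\sigma_n(x)>0$. Put $\zeta=(\mu_n(x)-M_n)/(\alpha_n\sigma_n(x))$. The function $\mathrm{EI}$ is convex, with gradient $(\Phi(\zeta),\phi(\zeta))$ at the arguments given by $x$. Optimality of $x$ therefore gives, for all $x'\in\mathcal X$,
$$0\ge\Phi(\zeta)\big(\mu_n(x')-\mu_n(x)\big)+\alpha_n\phi(\zeta)\big(\sigma_n(x')-\sigma_n(x)\big).$$
Thus $x$ maximizes $\mu_n+\beta\sigma_n$ with $\beta=\alpha_n\phi(\zeta)/\Phi(\zeta)\le\alpha_n(1+\max\{-\zeta,0\})$, by the Mills ratio bound. If $\zeta<0$, the acquisition at $x$ is at most $\alpha_n\phi(\zeta)$, so $\phi(\zeta)\ge q/3$. Part 1 follows with $\Lambda(y)=\Lambda_0(y)(1+\sqrt{2\log 3y})$. ∎

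### A.3 Proof of Theorem 3.5

Take $\varsigma=-1$, $f=F$ on $S$ and $f=1$ on $B$. Fix $c_0$ from Proposition 4.6. For admissible $D$, Propositions 4.4 and 4.5 give
$$\sup_B\mu_n\le-L\min_BEu+C_B\gamma L.$$
Choose $\gamma<m-1-s$ so small that the right side is at most $-cL$, where $c=\frac12\min_BEu>0$. Then choose $h_0$ so small that $\Lambda(t^{-N})<cL-1$ for all $t\le Ch_0$.

Since $\sigma_n\le1$, we get $\mu_n+\beta\sigma_n<-1$ on $B$. By Proposition 4.6, the next point lies in $S$ and the design stays admissible. By induction, $M_n\le0$ for all $n$. ∎

### A.4 Proof of Theorem 3.6

Here $k=d$ and $m=\tau$. Let $B=[R,R+1]^d$, $p=(R+1,\ldots,R+1)$ and $\vartheta=K(p)$, so that $\vartheta\to0$ as $R\to\infty$. Take $\varsigma=-1$ and $f=aF$ on $S$. On $B$, let $f$ be affine with $f(p)=-\vartheta^{-1/2}$ and maximum $1$. We choose $\gamma,h_0,a,R$ in this order. Constants do not depend on $a$ or on large $R$.

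*The effect of $p$.* If the evaluated points are $p$ and $D\subset S$, then
$$\mu_n=a\mu_D-\big(\vartheta^{-1/2}+a\mu_D(p)\big)\varpi,\qquad\varpi=K_D(\cdot,p)/K_D(p,p). \tag{4}$$
Write $K_D(\cdot,p)=K(\cdot-p)-\pi$, where $\pi$ is the minimum norm interpolant of $K(\cdot-p)$ on $D$. Multiplying $K(\cdot-p)$ by a fixed cutoff around $S$ shows that $\|\pi\|\le C\vartheta$. Since $K\asymp\vartheta$ on $B$, Proposition 4.5 gives $|\pi|+|\nabla\pi|\le C\vartheta^2$ there. Hence, for $z\in B$ and $x\in S$,
$$K_D(p,p)\ge\tfrac12,\quad c\le\varpi(z)\le C,\quad1-\varpi(z)\ge-C\vartheta^2|z-p|,\quad|K_D(x,p)|\le C\vartheta\|v_x\|_0. \tag{5}$$

*Building the net.* Both $\mu_1$ and $\sigma_1$ increase strictly with the distance from $p$, so $x_2\in S$. Let $h(D)=\max_{x\in S}\operatorname{dist}(x,D)$. We claim that, while $h(D)>h_0$, the next point lies in $S$ at distance at least $\varrho h(D)$ from $D$. Here $\varrho\in(0,1]$ depends only on the kernel and $d$.

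By induction $D$ is $\varrho h_0$-separated. So $n$ and $\|\mu_D\|$ are bounded in terms of $h_0$, the latter by interpolation with bump functions. By Proposition 4.1, $q=\max_S\sigma_n\ge ch(D)^\nu$. By (4) and (5), $\sup_S|\mu_n|+|M_n|<\varepsilon q$ once $a$ is small and $R$ is large.

Assumption 3.2 now applies, with $\beta$ bounded in terms of $h_0$. On $B$ we have $\mu_n\le-c\vartheta^{-1/2}$, so $x_{n+1}\in S$ for large $R$. Part 2 of the assumption then forces $\sigma_D(x_{n+1})\ge q/2$, and the last bound in Proposition 4.1 proves the claim. After finitely many steps, $D$ is an $(h_0,\varrho)$-net.

*Staying in $S$.* Let $D$ be admissible. For $z\in B$ we have $|p|-|z|\ge|z-p|/(2\sqrt d)$. So Proposition 4.2 gives $u(z)\asymp\vartheta$ and $u(z)-u(p)\ge c\vartheta|z-p|$. By Propositions 4.4 and 4.5, $\mu_D+Lu$ and its gradient are at most $C\gamma\vartheta L$ in absolute value on $B$. For small $\gamma<\tau-1-s$, it follows that
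$$\mu_D(z)-\mu_D(p)\le-c\vartheta L|z-p|,\qquad-C\vartheta L\le\mu_D(p)\le0 .$$
Together with (4) and (5), this verifies (3) with $C_1$ independent of $a$ and $R$. It also gives
$$\mu_n(z)=a\big(\mu_D(z)-\mu_D(p)\big)+a\mu_D(p)\big(1-\varpi(z)\big)-\vartheta^{-1/2}\varpi(z)\le-c\big(a\vartheta L|z-p|+\vartheta^{-1/2}\big).$$
By the inequality of arithmetic and geometric means, and since $|z-p|\le\sqrt d$,
$$a\vartheta L|z-p|+\tfrac12\vartheta^{-1/2}\ge c|z-p|^{1/2}\max\{\vartheta^{-1/2},(a\vartheta^{1/2}L)^{1/2}\}\ge c|z-p|^{1/2}\max\{\vartheta^{-1/2},(aL)^{1/3}\}.$$
On the other hand, $\beta\sigma_n(z)\le C\Lambda(t^{-N})|z-p|^{1/2}$, and $\Lambda(t^{-N})=o(L^{1/3})$ as $t\to0$. So for large $R$, uniformly in $t$, we have $\mu_n+\beta\sigma_n\le-c\vartheta^{-1/2}<-1$ on $B$. Proposition 4.6 completes the induction. ∎

### A.5 Proof of Theorem 3.7

*The domain.* We first work in $\mathbb R^{k+1}\subset\mathbb R^d$. Here $m\ge5$. By Proposition 4.5, $Eu(x,y)/y^2$ attains a positive maximum over $S\times(0,1]$ at some $p=(x_p,y_p)$.

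Write $K_z=K(\cdot-z)$. In the RKHS on $\mathbb R^d$, let $Q$ project onto the orthogonal complement of $\{K_x:x\in S\}$, and put $K_S(z,z')=\langle QK_z,QK_{z'}\rangle$. Define
$$w=Eu-Eu(p)\,K_S(\cdot,p)/K_S(p,p).$$
This function is Lipschitz and vanishes on $\Sigma=S\cup\{p\}$.

For $z=(x,y)$ with $x\in S$, we have $QK_z=y\,Q\xi(z)$, where $\xi(z)$ is the average of $\partial_{y'}K_{(x,y')}$ over $y'\in[0,y]$. Since $\nu>2$, the map $\xi$ is $C\kappa^2$-Lipschitz, and $\|\xi(0)\|=c\kappa$. In this paragraph, $c$ and $C$ do not depend on $\kappa$. Since $K$ is even in $y$, we have $Q\xi(0)=\xi(0)$, and hence $\|Q\xi(p)\|\ge c\kappa/2$ for small $\kappa$. For $z=(1-\theta)x+\theta p$ with $x\in S$ and $\theta\in[0,1]$, we have $|z-p|\le3(1-\theta)$. So for small $\kappa$,
$$\frac{K_S(z,p)}{K_S(p,p)}=\theta\,\frac{\langle Q\xi(z),Q\xi(p)\rangle}{\|Q\xi(p)\|^2}\ge\theta(1-C\kappa|z-p|)\ge\theta-\tfrac12\theta(1-\theta).$$

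The choice of $p$ gives $Eu(z)\le\theta^2Eu(p)$. Therefore $w(z)\le-\frac12Eu(p)\,\theta(1-\theta)$ on the cone $\operatorname{conv}\Sigma$, where also $\operatorname{dist}(z,\Sigma)\le6\theta(1-\theta)$.

If $d=k+1$, let $\mathcal X$ be this cone. Otherwise, let $\mathcal X$ be the convex hull of the cone and a closed ball of small radius $\eta$ about $p/2$. A convex combination with weight $\lambda$ on this ball is within $\lambda\eta$ of a point of the cone with $\theta(1-\theta)\ge\lambda/4$. Since $w$ is Lipschitz, in both cases
$$w\le-c\operatorname{dist}(\cdot,\Sigma)\quad\text{on }\mathcal X. \tag{6}$$

*The run.* Take $\varsigma=1$. Extend $F$ by smooth cutoffs so that $f(p)=0$ and $f(p/2)=1$. For admissible $D$,
$$\mu_n=E\mu_D-E\mu_D(p)\,K_D(\cdot,p)/K_D(p,p).$$
We have $|E\mu_D(p)|\le CL$, $K_D(p,p)\ge K_S(p,p)>0$ and $|K_D(x,p)|=|Ev_x(p)|\le C\|v_x\|_0$ for $x\in S$. So (3) holds.

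As $h_0\to0$, $K_D(\cdot,p)\to K_S(\cdot,p)$ in RKHS norm, uniformly over designs satisfying (D1). Indeed, $K_p-QK_p$ is a limit of finite combinations of $K_x$ with $x\in S$, and each such $x$ is within $h_0$ of $D$. The convergence also holds in Lipschitz norm. Propositions 4.4 and 4.5 now give $\operatorname{Lip}(\mu_n-Lw)\le C\gamma L$ for small $h_0$.

Take $\gamma<m-1-s$ small. Let $z\in\mathcal X\setminus\Sigma$, and let $z'$ be a nearest point of $\Sigma$. By (6), $\mu_n(z)-\mu_n(z')\le-cL|z-z'|$. Also $\sigma_n(z)-\sigma_n(z')\le\|K_z-K_{z'}\|\le C|z-z'|$. For small $h_0$ we have $C\Lambda(t^{-N})<cL$, so $z$ does not maximize $\mu_n+\beta\sigma_n$. By Proposition 4.6, $x_{n+1}\in\Sigma\setminus\{p\}=S$ and the design stays admissible. ∎

### A.6 Proof of Corollary 3.8

The upper bounds follow from Proposition 3.1, since $C^s\subset H^\tau$ for $s>\tau$. For the lower bound on $s^*$, apply Theorem 3.5 with the $k\in\{d,d-1\}$ that makes $m$ an integer. For $s^*_{\rm cvx}$, apply Theorem 3.7 with $k\in\{d-1,d-2\}$ and rescale the domain. ∎

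### A.7 Proof of Proposition 4.1

A bump of height one and radius $\ell\le2$ has norm at most $C\ell^{-\nu}$, which gives the lower bound. The first upper bound follows from $1-K(z)\le C|z|$, valid as $\nu\ge1/2$. For the last claim we use a local sampling inequality. Here $\nabla^i$ denotes all derivatives of order $i$.

**Lemma A.1.** *There is $\lambda\ge2$ with the following property. Let $x\in S$, $\ell\le1$, and let $O$ be the closed ball of radius $\ell$ about $x$. Suppose every point of $S\cap O$ is within $\ell/\lambda$ of $D$. Then every $w\in\mathcal H$ vanishing on $D$ satisfies*
$$\sum_{i\le m}\ell^{i-m}\|\nabla^iw\|_{L^2(O)}+\ell^{1/2-\nu}[w]_{C^{1/2}(O)}\le C\|\nabla^mw\|_{L^2(O)}.$$
*In particular, $\sigma_D(x)\le C\ell^{\nu-1/2}\operatorname{dist}(x,D)^{1/2}$.*

*Proof.* Let $O'\subset S\cap O$ be the ball of radius $\ell/4$ about $(1-\ell/4)x$, and rescale to $\ell=1$. By the Poincaré and Sobolev inequalities, some polynomial $P$ of degree below $m$ is within $C\|\nabla^mw\|_{L^2(O)}$ of $w$ in both $H^m(O)$ and $C^{1/2}(O)$. This bounds $|P|$ on $D\cap O$. By equivalence of norms on polynomials,
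$$\sup_O|P|\le C\sup_{O'}|P|\le C\max_{D\cap O}|P|+C\lambda^{-1}\sup_O|P|.$$
For large $\lambda$ the last term is absorbed, which proves the lemma. ∎

If $\lambda h\le1$, apply the lemma with $\ell=\lambda h$. Otherwise the first upper bound suffices. ∎

### A.8 Proof of Proposition 4.2

Let
$$G_i(\rho)=\int_0^\infty y^{i-1-k/2}e^{-\kappa^2y-\rho^2/(4y)}\,dy.$$
For $1\le i\le m$, the function $G_i(|x|)$ is a multiple of the fundamental solution of $(\kappa^2-\Delta)^i$, so $A$ annihilates it in $\Omega$. Some nontrivial combination $\sum_{i=1}^mb_iG_i$ vanishes to order at least $m-1$ at $\rho=1$.

As a function of $\rho^2$, this combination is the Laplace transform of a function whose sign changes are those of $\sum_ib_iy^{i-1}$ on $(0,\infty)$. By Laguerre's rule [20], a Laplace transform has at most as many zeros, counted with multiplicity, as its integrand has sign changes. Hence the zero at $1$ has order exactly $m-1$, there is no other zero, and $b_m\ne0$.

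Scale the combination to match $(\rho^2-1)^{m-1}$ through order $m-1$ at $\rho=1$, and use it to define $U$ on $\Omega$. Then $U$ is piecewise smooth, $C^{m-1}$ and exponentially decaying, so $U\in H^m$. Likewise $u\in H^{m-1}$. The limits follow from $G_m\propto K$, $G_i'=-\rho G_{i-1}/2$ and the Bessel asymptotics $G_i(\rho)\sim c_i\rho^{i-(k+1)/2}e^{-\kappa\rho}$. ∎

### A.9 Proof of Proposition 4.3

We need three lemmas. Let $S_2=\{x\in\mathbb R^k:|x|\le2\}$. For $x_0\in S$, put $\omega(x)=t+|x-x_0|$. Let $\eta$ be a smooth cutoff equal to $1$ on $S$ and to $0$ for $|x|\ge1+t$, with $|\nabla^i\eta|\le Ct^{-i}$.

**Lemma A.2 (Graded sampling).** *Assume (D1) with $h_0$ small. There is $\delta=\delta(h_0)$, tending to $0$ with $h_0$, such that the following hold for every $w\in\mathcal H$ vanishing on $D$. The constants do not depend on $c_0$.*

1. *If $x_0\in Z$, then $\operatorname{dist}(x_0,D)\le Ct$ and $\sigma_D(x_0)\le Ct^{\nu-1/2}\operatorname{dist}(x_0,D)^{1/2}$.*
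2. *For nonempty $Y\subset Z$, $\ \|w\|_{H^{m-1}(S)}\le C\|(t+\delta\operatorname{dist}(\cdot,Y))\nabla^mw\|_{L^2(S_2)}$.*
3. *$\sum_{i\le m}\|\omega^{1/2}\nabla^i(\eta w)\|_{L^2(\Omega)}\le C\|\omega^{1/2}\nabla^mw\|_{L^2(S_2)}$.*

*Proof.* Put $b=(m-2)/\nu$, which exceeds $1$ because $k\ge5$. By (2) and Proposition 4.1, $\operatorname{dist}(x,D)\le C(t+r(x)^b)$ on $S$. For $x_0\in Z$ we have $r(x_0)^b\le t$, so for $x\in S$,
$$\operatorname{dist}(x,D)\le\min\{h_0,\,Ct+C|x-x_0|^b\}\le C_2t+\delta|x-x_0|,$$
where $C_2\ge1$ and $\delta=Ch_0^{1-1/b}$.

Let $\ell(x)=2\lambda(C_2t+\delta\operatorname{dist}(x,Y))$. For small $h_0$, Lemma A.1 applies to the ball of radius $\ell(x)$ about each $x\in S$, and $\ell\ge\ell(x)/2$ on that ball. Taking $Y=\{x_0\}$ and $x=x_0$ gives part 1. Summing squares over a Besicovitch subcover of $S$ gives part 2.

For part 3, cover $\{1\le|x|\le1+t\}$ by boundedly overlapping balls of radius $2\lambda C_2t$ centered on $\partial S\subset Z$. On each ball $\omega$ varies by a bounded factor. Apply Lemma A.1 and Leibniz's rule. ∎

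**Lemma A.3 (Exterior estimate).** *Let $w,w_1\in\mathcal H$ agree on $S$. Suppose $Aw=0$ in $\Omega$ and $w_1=0$ for $|x|\ge1+t$. Then*
$$\|w\|_{H^{m-1}(\Omega)}\le Ct^{1/2}I,\qquad\text{where }I=\sum_{i\le m}\|\omega^{1/2}\nabla^iw_1\|_{L^2(\Omega)}.$$

*Proof.* Let $T=\{1<|x|<1+t\}$. For $\varphi\in H^1(\mathbb R^k)$ and $\rho\ge1$, integration along outward rays and Hardy's inequality give
$$\int_{|x|=\rho}\frac{\varphi^2}{\omega}\le\int_{\mathbb R^k}\Big(\frac{2|\varphi||\nabla\varphi|}{\omega}+\frac{\varphi^2}{\omega^2}\Big)\le C\|\varphi\|_1^2.$$
Integrating in $\rho$ and using a Sobolev extension, we get
$$\|\omega^{-1/2}\varphi\|_{L^2(T)}\le Ct^{1/2}\|\varphi\|_{H^1(\Omega)}. \tag{7}$$

We also use regularity for the Dirichlet problem [1, 9]. The solution $\psi\in H_0^m(\Omega)$ of $A\psi=\Psi$ in $\Omega$ satisfies $\|\psi\|_{H^m(\Omega)}\le C\|\Psi\|_{-m}$ and $\|\psi\|_{H^{2m}(\Omega)}\le C\|\Psi\|_0$. For our exterior domain, the second bound follows from the local boundary estimate near $\partial S$ and the whole-space estimate elsewhere. Interpolation gives $\|\psi\|_{H^{m+1}(\Omega)}\le C\|\Psi\|_{1-m}$.

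Put $w_2=w-w_1\in H_0^m(\Omega)$, and let $\Psi$ be the functional $(w_2,\cdot)_{H^{m-1}}$. Since $\langle\psi,w\rangle=0$, Cauchy–Schwarz and (7) yield
$$\|w_2\|_{m-1}^2=\langle\psi,w_2\rangle=-\langle\psi,w_1\rangle\le CI\sum_{i\le m}\|\omega^{-1/2}\nabla^i\psi\|_{L^2(T)}\le Ct^{1/2}I\|w_2\|_{m-1}.$$
Finally, Poincaré's inequality on $T$ and $\omega\ge t$ give $\|w_1\|_{H^{m-1}(\Omega)}\le Ct\|w_1\|_{H^m(\Omega)}\le Ct^{1/2}I$. ∎

**Lemma A.4 (Comparison function).** *If $D$ is admissible and $h_0$ is small, there are $g,G\in\mathcal H$, supported in $S_2$ and in $\{|x|\le1+t\}$ respectively, such that:*

1. *$g=F$ on $D$. On $S$, $\ g=-2r^{m-2}+\varsigma L(-r)^{m-1}+G$ and $|F-g|\le CLt^{m-1}$.*
2. *$|\nabla^ig|\le CL$ for $i<m$, and $|\nabla^mg|\le CL/(t+|r|)$.*
3. *$\|g\|+\|G\|\le CL(1+\gamma t^{-1/2})$, and $\|g\|_{H^{m-1}(S)}\le C$.*

*Proof.* On $S$, write $F=-2r^{m-2}+\varsigma L(-r)^{m-1}+J$, where
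$$J=\varsigma(-1)^{m-1}Lt^{m-1}j(r/t),\qquad j(y)=y^{m-1-\gamma}-y^{m-1}.$$
The function $j$ is $O(\gamma)$ on $[0,4]$, and its first $m$ derivatives are $O(\gamma)$ on $[1,4]$.

Let $\theta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $G$ as $\theta(r/t)J$, extended by zero, plus one bump at each $x\in D$ with $r(x)\le2t$. The bump has height $(1-\theta(r(x)/t))J(x)$ and radius $\min\{c_0,1\}t/3$. By (D2), the bumps are disjoint and each contains only one design point. So $G=J$ on $D$.

On $\{r\le4t\}$ we have $|\nabla^iG|\le C\gamma Lt^{m-1-i}$ for $i\le m$. On $\{r\ge4t\}$ we have $G=J$ and $r^{-\gamma}\le L$, so $|\nabla^iG|\le CL$ for $i<m$. There we also have $|\nabla^mG|\le CL(1+\gamma/r)$, because the $m$th derivative of $y^{m-1-\gamma}$ contains the factor $\gamma$.

Let $g$ be $G$ plus the polynomial $-2r^{m-2}+\varsigma L(-r)^{m-1}$ times a fixed cutoff, equal to $1$ near $S$ and supported in $S_2$. All claims but the last follow directly from these pointwise bounds. For the last, $g=F$ on $\{r\ge4t\}$, where its derivatives of order below $m$ are $O(r^{-1/4})$. The rest of $S$ contributes at most $CLt^{1/2}\le C$. ∎

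We now prove the proposition. For $\psi\in C_c^\infty$, the commutator $[A,\psi]$ has order $2m-1$, so it maps $H^m$ to $H^{1-m}$. Therefore
$$|\langle\psi w,\varphi\rangle-\langle w,\psi\varphi\rangle|\le C_\psi\|w\|_{m-1}\|\varphi\|\qquad(w,\varphi\in\mathcal H). \tag{8}$$

Fix $x_0\in Z$, and write $v=v_{x_0}$ and $\sigma=\sigma_D(x_0)$. Lemma A.2 gives $\sigma\le Ct^\nu$. Let $\chi\in C_c^\infty$ equal $1$ on $S_2$, and let $\psi$ be $\chi$ times a coordinate of $x-x_0$. The function $\psi^2v$ vanishes on $D\cup\{x_0\}$, so $\langle v,\psi^2v\rangle=0$. Then (8) gives $\|\psi v\|\le C\|v\|_{m-1}$, uniformly in $x_0$. By Leibniz's rule,
$$W:=\sum_{i\le m}\|\omega\nabla^iv\|_{L^2(S_2)}\le C(t\sigma+\|v\|_{m-1}).$$

We bound $\|v\|_{m-1}$ on $S$ by Lemma A.2 with $Y=\{x_0\}$. On $\Omega$ we use Lemma A.3 with $w_1=\eta v$, then part 3 of Lemma A.2 and Cauchy–Schwarz. This gives
$$\|v\|_{m-1}\le C\big(t\sigma+\delta W+(t\sigma W)^{1/2}\big).$$
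For small $\delta$, the last two displays imply $W+\|v\|_{m-1}\le Ct\sigma$.

Since $k>3$, the integral of $|x-x_0|^{-2}$ over any centered sphere of radius at most $2$ is bounded by a constant. Hence $\int_{S_2}(t+|r|)^{-2}\omega^{-2}\le C/t$. As $\mu_D=P_Dg$, Lemma A.4 gives
$$|g(x_0)-\mu_D(x_0)|=|\langle g,v\rangle|\le CLt^{-1/2}W\le CLt^{\nu+1/2}.$$
For general $x\in S$ we have $|g(x)-\mu_D(x)|\le\|g\|\sigma_D(x)\le Ct^{-3/4}\sigma_D(x)$. The claims follow from $L\le t^{-1/4}$ and $|F-g|\le CLt^{m-1}\le Ct^{\nu+1/4}$. ∎

### A.10 Proof of Proposition 4.4

Let $e=g-\mu_D$. This function vanishes on $D$, and $\|e\|\le\|g\|$. Let $V\in\mathcal H$ be the minimum norm extension of $-2r^{m-2}$ from $S$, so that $AV=0$ in $\Omega$.

*Outside the ball.* The function $w=\mu_D-V-\varsigma LU$ satisfies $Aw=0$ in $\Omega$ and equals $G-e$ on $S$. Apply Lemma A.3 with $w_1=G-\eta e$. Since $\omega$ is bounded on $S_2$, Lemmas A.2 and A.4 give
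$$\|\mu_D-\varsigma Lu\|_{H^{m-1}(\Omega)}\le C+Ct^{1/2}(\|G\|+\|e\|)\le C(1+\gamma L). \tag{9}$$

*Inside the ball.* Put $\psi=\chi r$, with $\chi$ as in A.9. Since $\langle\mu_D,\psi^2e\rangle=0$, (8) gives
$$\|\psi e\|^2=\langle\psi g,\psi e\rangle-\langle\psi\mu_D,\psi e\rangle\le\big(\|\psi g\|+C\|\mu_D\|_{m-1}\big)\|\psi e\|.$$
Lemma A.4 gives $\|\psi g\|+\|g\|_{m-1}\le CL$. By Leibniz's rule, $\|r\nabla^me\|_{L^2(S_2)}\le C(L+\|\mu_D\|_{m-1})$. Now apply Lemma A.2 with $Y=\partial S$, using $\operatorname{dist}(\cdot,\partial S)\le|r|$ and $t\|e\|\le C$. We obtain
$$\|\mu_D\|_{H^{m-1}(S)}\le\|g\|_{H^{m-1}(S)}+\|e\|_{H^{m-1}(S)}\le C+C\delta(L+\|\mu_D\|_{m-1}).$$
By (9), $\|\mu_D\|_{m-1}\le\|\mu_D\|_{H^{m-1}(S)}+CL$. For small $\delta$ we conclude that $\|\mu_D\|_{H^{m-1}(S)}\le C(1+\delta L)$.

Since $u=0$ on $S$, adding (9) gives $\|\mu_D-\varsigma Lu\|_{m-1}\le C(1+\delta L+\gamma L)$. Take $h_0$ so small that $\delta\le\gamma$ and $\gamma L\ge1$. ∎

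### A.11 Proof of Proposition 4.5

Let $Y$ have the Gamma$(m,1)$ distribution, and let $\xi$ be an independent standard normal vector in $\mathbb R^k$. Define
$$Ew(x,y)=\mathbb E\Big[e^{-\kappa^2|y|^2/(4Y)}\,w\big(x+|y|\xi/\sqrt{2Y}\big)\Big].$$
At frequency $\zeta\in\mathbb R^k$, this is the Fourier multiplier $\mathbb E\exp\{-|y|^2(\kappa^2+|\zeta|^2)/(4Y)\}$. Transforming the integral defining $K$ in the variable $x$ shows that the multiplier equals $\widehat K(\zeta,y)/\widehat K(\zeta,0)$. So $E$ extends kernel translates as claimed.

Positivity of $Eu$ off $S$ is immediate. If $m\ge4$, then $u\le C\operatorname{dist}(\cdot,S)^3$, and $\mathbb EY^{-3/2}<\infty$ completes part 1.

For part 2, the multiplier identity says that $Ew$ is the convolution of $K$ with the distribution $Aw$, which is supported in $S$. Let $\chi'\in C_c^\infty(\mathbb R^k)$ equal $1$ near $S$. For $z$ outside its support,
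$$Ew(z)=\int_{\mathbb R^k}w\;A\big(\chi'K(z-\cdot)\big).$$
Since $K$ is smooth away from $0$, the first bound follows. For the second, take $\chi'$ supported in $S_2$. By the Bessel asymptotics in A.8, each derivative of $K$ at $z-x$ is $O(K(z))$ for $x\in S_2$ and $|z|\ge3$.

For part 3, the multiplier is at most $1$ and is $C(1+|\zeta|)$-Lipschitz in $y$. So the left side is at most $C\int(1+|\zeta|)|\widehat w|$. This is at most $C\|w\|_{m-1}$ because $m-2>k/2$. ∎

### A.12 Proof of Proposition 4.6

An $(h,\varrho)$-net has $t\le Ch$. It is therefore admissible if $c_0\le\varrho/C$ and $h\le h_0$ is small. Below, $o(\cdot)$ refers to $h_0\to0$.

Let $z\in Z$ attain the maximum in (2). By (3) and Proposition 4.3,
$$q:=\sigma_n(z)=(1-o(1))t^\nu,\qquad\sup_Z|\mu_n-aF|=o(t^\nu).$$
By Lemma A.2, some design point is within $Ct$ of $\partial S$. Hence $|M_n|\le Ct^{m-2}=o(t^\nu)$. Also $|F(z)|\le\varepsilon t^\nu/2$ by (2). So $|\mu_n(z)-M_n|\le\varepsilon q$, and Assumption 3.2 applies.

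By (D3) and a packing bound, $n\le Ct^{-k(2\nu+2)}$, so $n/q\le t^{-N}$. The maximum of $\mu_n+\beta\sigma_n$ is at least $\mu_n(z)\ge-1$. An evaluated point has $\sigma_n=0$ and $\mu_n\le M_n$, so part 2 of the assumption excludes it. This proves part 1.

Now suppose $x=x_{n+1}\in S$. Since $F\le0$, (3) and Proposition 4.3 give
$$\mu_n(x)-M_n\le Ct^{-3/4}\sigma_D(x)+o(t^\nu).$$
Either alternative in Assumption 3.2 thus implies $\sigma_D(x)\ge ct^{\nu+3/4}$. By Proposition 4.1, $\operatorname{dist}(x,D)\ge ct^{2\nu+3/2}\ge t^{2\nu+2}$.

If also $r(x)\le4t$, then $x\in Z$, so $\mu_n(x)-M_n\le o(t^\nu)$. The first alternative must then hold, giving $\sigma_D(x)\ge t^\nu/3$. By Lemma A.2, $\operatorname{dist}(x,D)\ge c't$ with $c'$ independent of $c_0$. We take $c_0\le c'$.

Since $t(D\cup\{x\})\le t(D)$, conditions (D1)–(D3) hold for $D\cup\{x\}$. ∎
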